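# Path Consistency of Generalized Linearized Bregman Iterations without the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Linearized Bregman Iterations (GLBI) compute a sparse regularization path for a convex loss in one run. Huang and Yao (2018) proved path consistency under an Irrepresentable Condition imposed along a whole trajectory. We remove this condition and leave the algorithm unchanged. Under sparse eigenvalue bounds and a continuity condition on the Hessian, the early-stopped path has $O(s)$ false positives, attains the minimax $\ell_2$ rate, and recovers the signs of strong signals after thresholding. Its false positives are determined mostly by the design and not by the noise. For logistic regression with sub-Gaussian covariates, this yields the oracle rate $\sqrt{s/n}$ for strong signals, and the required sample size drops from $s^4\log p\,(\log n)^2$ to $s\log(ep/s)$. The continuity condition cannot be dropped: for some well-conditioned nonlinear losses, every iterate is worse than $\ell_1$ penalization by a factor of order $\sqrt s$.

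## 1 Introduction

Let $\theta^\star=(\alpha^\star,\beta^\star)\in\mathbb R^p$ consist of an intercept, which may be absent, and a sparse vector. Write $s$ for the number of relevant coordinates. The usual estimator minimizes a convex loss $\ell(\theta)$ plus a multiple of $\|\beta\|_1$. Two losses will serve as illustrations.

**Example 1 (Linear model).** Here $\ell(\theta)=\|y-X\theta\|_2^2/(2n)$, and the Hessian is constant. The Lasso needs an Irrepresentable Condition (IRR) to select the exact support (Zhao and Yu, 2006). Under sparse eigenvalue bounds alone, it still selects $O(s)$ variables and estimates well (Zhang and Huang, 2008).

**Example 2 (Logistic model).** Given covariates $x^{(i)}\in\mathbb R^p$, which include a constant entry if there is an intercept, the labels $y^{(i)}\in\{1,-1\}$ are independent with $\mathbb P(y^{(i)}=1\mid x^{(i)})=1/(1+e^{-\langle x^{(i)},\theta^\star\rangle})$. The loss is
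$$\ell(\theta)=\frac1n\sum_{i=1}^n\log\left(1+e^{-y^{(i)}\langle x^{(i)},\theta\rangle}\right).$$
The Hessian now varies with $\theta$. Restricted Strong Convexity (RSC) still suffices for the penalized estimator to have error $O(\sqrt s\,\|\nabla\ell(\theta^\star)\|_\infty)$ (Negahban et al., 2012).

GLBI replaces the family of penalized problems by one recursion. Starting from $\theta_0=0$ and $z_0=0$,
$$
\begin{aligned}
\alpha_{k+1}&=\alpha_k-\kappa\delta\,\nabla_\alpha\ell(\theta_k),\\
z_{k+1}&=z_k-\delta\,\nabla_\beta\ell(\theta_k),\\
\beta_{k+1}&=\kappa\,\mathcal S(z_{k+1},1),
\end{aligned}\tag{1.1}
$$
where $\mathcal S(\cdot,1)$ is soft thresholding at level 1. The time $t_k=k\delta$ is the regularization parameter.

Osher et al. (2016) analyzed (1.1) for Example 1, and Huang and Yao (2018, Theorem 1) for general losses. The latter assume RSC, IRR, and that $\kappa$ is at least twice the norm of the oracle estimator. They show that there is no false positive up to a time of order $1/\|\nabla\ell(\theta^\star)\|_\infty$. At that time the error is $O(\sqrt s\,\|\nabla\ell(\theta^\star)\|_\infty)$, and the signs are correct if the signals are strong. All their conclusions, including the error bound, rest on IRR, because the analysis ends when the path leaves the true support.

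***What does the path do when IRR fails?***

We show that it leaves the true support but stays in a low-dimensional coordinate subspace. There it follows a noiseless version of itself. The noiseless path selects $O(s)$ variables without seeing the noise, so fitting them costs no $\log p$ factor. For logistic regression the guarantees compare as follows, up to constants.

| | Huang and Yao (2018) | Corollary 1 |
|---|---|---|
| Design | Gaussian, with IRR | sub-Gaussian, well conditioned |
| Sample size | $s^4\log p\,(\log n)^2$ | $s\log(ep/s)$ |
| Squared error | $s\log p/n$ | $s\log(ep/s)/n$ |
| Squared error, strong signals | $s\log p/n$ | $s/n$ |
| Signal needed for sign recovery | $\sqrt{s\log p/n}$ | $\sqrt{s/n}+\log(es)\sqrt{\log p/n}$, after thresholding |
| Iterations | $\sqrt{n/\log p}$ | $\sqrt{n/(s\log(ep/s))}$ |

Other fast rates for sparse early stopping mostly concern quadratic losses. Vaškevičius et al. (2019) and Zhao et al. (2022) obtain minimax rates, and dimension-free rates for strong signals, for reparametrized gradient descent. They require a restricted isometry constant of order at most $1/\sqrt s$. Fan et al. (2023) reach single index models through a quadratic surrogate. For generalized linear models, Paik et al. (2025) bound the excess risk of early-stopped mirror descent at order $n^{-1/2}$.

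Nonconvex penalties give oracle rates and exact selection without IRR (Loh and Wainwright, 2017; Fan et al., 2018), in some settings under a weaker signal condition than ours. Our contribution is to obtain the oracle rate from the plain path (1.1) with a nonlinear loss.

Several ingredients are borrowed. The potential function is that of Osher et al. (2016), and its descent inequality is standard for mirror descent (Beck and Teboulle, 2003). For quadratic losses, monotonicity of the distance to a dual certificate goes back to Burger et al. (2007); see also Yin (2010). Our sets $T_i$ are dynamic analogues of the extended support of a certificate, which Molinari et al. (2022) use for linear inverse problems with worst-case noise. The new steps are a time-weighted energy inequality that confines the path, and a comparison of two nonlinear paths in which most of the noise is absorbed into a subgradient. Theorem 2 shows that nonlinearity is a real obstacle here.

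Section 2 states the main theorem. Section 3 applies it to logistic regression and gives the lower bound. The proofs follow the references.

## 2 Path Consistency of GLBI

Throughout, $\ell:\mathbb R^p\to\mathbb R$ is convex and twice continuously differentiable. Let $S=\mathrm{supp}(\beta^\star)\ne\emptyset$, let $S_\alpha$ be $S$ together with the intercept coordinate, and let $s=|S_\alpha|$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb R^U$ for the vectors supported on $U$, and $v_U$ for the projection of $v$ onto $\mathbb R^U$.

Define the noise and the *noiseless loss* by
$$g:=\nabla\ell(\theta^\star),\qquad \ell^0(\theta):=\ell(\theta)-\ell(\theta^\star)-\langle g,\theta-\theta^\star\rangle .$$
The ***noiseless dynamics*** $(z^0_k,\theta^0_k)$ is (1.1) run on $\ell^0$. It may select variables outside $S$. In both examples the Hessian does not involve the responses, so neither does the noiseless dynamics.

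Fix a stopping index $K\ge1$ and put $\tau=K\delta$.

### 2.1 Basic Assumptions

Given an integer $m$, call a set $U$ *admissible* if $U\supseteq S_\alpha$ and $|U|\le m$.

**Assumption 1 (Restricted Strong Convexity (RSC)).** There are $\lambda,\Lambda,R>0$ with $\ell^0(0)\le\lambda R^2/2$ such that
$$\lambda I\preceq\nabla^2_{U,U}\ell(\theta)\preceq\Lambda I$$
for every admissible $U$ and every $\theta\in\Omega_U:=\{\theta\in\mathbb R^U:\ \ell^0(\theta)\le\lambda R^2\}$.

The number $R$ is an upper bound for $\|\theta^\star\|$. We measure the length of the run by
$$N:=\lambda R\tau/\sqrt s .$$

**Assumption 2 (Restricted Hessian Continuity (RHC)).** There is $M\ge0$ such that, for the same $U$ and $\theta$,
$$\left\|\nabla^2_{U,U}\ell(\theta)-\nabla^2_{U,U}\ell(\theta^\star)\right\|\le\lambda M\left(\|\theta-\theta^\star\|/R+N^{-1/2}\right).$$

The size of the noise is described by numbers $\epsilon\ge0$ and $0\le\nu\le\epsilon\sqrt s$ such that
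$$\|g_U\|\le\epsilon\sqrt{|U|}+\nu\quad\text{for all }U\subseteq\{1,\dots,p\}.\tag{2.1}$$
One may always take $\epsilon=\|g\|_\infty$ and $\nu=0$.

*Remark 1.* In Example 1, RSC is a sparse eigenvalue condition and RHC holds with $M=0$. In general, $\Lambda/\lambda$ and $M$ may be arbitrary constants. Huang and Yao impose RSC only on $S_\alpha$. We need it on larger sets because the path now leaves $S_\alpha$.

**Proposition 1.** *In Example 2, let $\|\theta^\star\|\le R_0$. Let the $x^{(i)}$ be i.i.d. with $\|\langle x,v\rangle\|_{\psi_2}\le\psi$ and $\mathbb E\langle x,v\rangle^2\ge\psi^{-2}$ for all unit $v$. Put $L=\log(ep/s)$. There are constants $\lambda,\Lambda,R,M,C_2$ depending only on $(\psi,R_0)$, and for each $C_0\ge1$ a constant $C_1=C_1(\psi,R_0,C_0)$, with the following property. Suppose*
$$n\ge C_1sL,\qquad 1\le N\le\sqrt{n/(sL)},\qquad 1\le u\le sL .$$
*Then, with probability at least $1-2e^{-u}$, Assumptions 1 and 2 hold with $m=\lceil C_0s\log(eN)\rceil$, and (2.1) holds with $\epsilon^2=3C_2L/n$ and $\nu^2=C_2(s+u)/n$.*

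### 2.2 Path Consistency Theorem

The error will be split into a bias and a noise term. For $b>0$, let $s_b=|\{j\in S:|\beta^\star_j|<b\}|$ count the weak signals. The bias term is
$$B(b):=\frac1\tau\left(\sqrt{s_b}+\sqrt s\,e^{-\lambda\tau\min(b,\kappa)/240}\right).$$

For the noise term, split $\{1,\dots,K\}$ into the blocks $I_i=\{k:K/2^{i+1}<k\le K/2^i\}$, where $0\le i\le\log_2K$. Given $\eta\in(0,1/2]$, define
$$T_i:=S_\alpha\cup\Big\{j:\max_{k\in I_i}|z^0_{k,j}|>1-\eta\Big\},\qquad \sigma:=\nu+\sum_i2^{-i}\|g_{T_i}\| .$$
Thus $T_i$ collects the variables that the noiseless dynamics selects, or nearly selects, during block $i$.

**Theorem 1 (Consistency of GLBI without IRR).** *There are $c_0\in(0,1/8]$ and $C_0\ge4$, depending only on $\Lambda/\lambda$, for which the following holds. Suppose Assumption 1 holds with $m=\lceil C_0s\log(eN)\rceil$, and*
$$\kappa\ge R/\sqrt s,\qquad\kappa\delta\Lambda\le1,\qquad N\ge1,\qquad\tau\epsilon\le c_0 .$$
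*Let $b>0$ be arbitrary.*

*(a) Confinement: At most $m$ variables are selected in total up to step $K$, and*
$$\|\theta_K-\theta^\star\|\le\frac C\lambda\left(\epsilon\sqrt{s\log(eN)}+B(b)\right).$$

*For the remaining parts, suppose Assumption 2 also holds, and choose $\eta\in(0,1/2]$ with $\eta\ge4\tau\epsilon$.*

*(b) Sparsity and $\ell_2$ consistency: We have $|\mathrm{supp}(\theta_k)|\le Cs$ for all $k\le K$, and*
$$\|\theta_K-\theta^\star\|\le\frac C\lambda\left(\epsilon\sqrt s+B(b)\right)\le\frac{3C\sqrt s}{\lambda\tau}.$$

*(c) Oracle bound: Every $T_i$ is admissible and $|T_i|\le Cs$. With $G=\exp(CM^2\kappa\sqrt s/R)$,*
$$|\mathrm{supp}(\theta_k)\setminus T_i|\le(CG\tau\sigma/\eta)^2\quad(k\in I_i),\tag{2.2}$$
$$\|\theta_K-\theta^\star\|\le\frac C\lambda\big(G\sigma+B(b)\big).\tag{2.3}$$

*(d) Sign consistency: Let $\beta^\star_{\min}=\min_{j\in S}|\beta^\star_j|$, and suppose*
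$$\min(\beta^\star_{\min},\kappa)\ge\frac{C'}\lambda\left(\min(\epsilon\sqrt s,\,G\sigma)+\frac{\log(es)}\tau\right).$$
*Then hard thresholding $\beta_K$ at any level in $[\beta^\star_{\min}/4,\,3\beta^\star_{\min}/4]$ gives the sign pattern of $\beta^\star$. If moreover $T_0=S_\alpha$ and the right side of (2.2) is below 1, then $\mathrm{sign}(\beta_K)=\mathrm{sign}(\beta^\star)$.*

*The constants $C,C'$ depend only on $\Lambda/\lambda$ and, in (b)–(d), on $M$.*

The proof is in Appendices A and B.

*Remark 2 (False positives are unavoidable).* Take a noiseless quadratic loss in three variables, with unit diagonal Hessian $H$, $H_{12}=0$ and $H_{13}=H_{23}=0.6$. For $\beta^\star=(b,b,0)$ we have $-\nabla\ell(0)=(b,b,1.2b)$, so the first nonzero iterate selects the third variable. A direct sum of $s/2$ copies gives $s/2$ false positives. Hence the order $s$ in (b) is optimal.

*Remark 3 (The case of IRR).* Theorem 1 is deterministic, so it may be centered at the oracle estimator $\theta^o=\arg\min_{\mathbb R^{S_\alpha}}\ell$. Suppose that its assumptions hold there and that $\mathrm{supp}(\beta^o)=S$. Then $g_{S_\alpha}=0$, and we take $\epsilon=\|\nabla\ell(\theta^o)\|_\infty$ and $\nu=0$.

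Let $\theta'_k$ be GLBI restricted to $S_\alpha$. The IRR of Huang and Yao concerns matrices $A_k$ satisfying
$$\nabla_{S^c}\ell(\theta'_k)-\nabla_{S^c}\ell(\theta^\star)=A_k\big(\nabla_{S_\alpha}\ell(\theta'_k)-\nabla_{S_\alpha}\ell(\theta^\star)\big).$$
It requires $\|A_k\|_\infty\le\bar C$ and $\|\delta\sum_{i<k}A_i\nabla_{S_\alpha}\ell(\theta'_i)\|_\infty<1-\eta_0/2$. The noiseless dynamics equals $\theta'_k$ before its first false positive, so up to and including that step,
$$\|z^0_{k,S^c}\|_\infty\le1-\eta_0/2+t_k\big((\bar C+1)\|\nabla\ell(\theta^\star)\|_\infty+\epsilon\big).$$
If the last term is at most $\eta_0/16$ at time $\tau$, then $\eta=\eta_0/4$ gives $T_i=S_\alpha$ for all $i$, and so $\sigma=0$. Whatever the value of $G$, there is then no false positive, and exact sign consistency holds at signal level $\log(es)/(\lambda\tau)$. Their conclusions thus correspond to the case $\sigma=0$.

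*Remark 4 (Choice of $\kappa$).* Parts (a) and (b) hold uniformly over $\kappa\ge R/\sqrt s$, whereas Huang and Yao require $\kappa\ge2\|\theta^o\|$. The smallest choice permits steps that are longer by a factor of order $\sqrt s$. The factor $G$ is bounded if $\kappa\asymp R/\sqrt s$ or if the loss is quadratic. We do not know whether it can be removed for larger $\kappa$.

## 3 Application and Sharpness

### 3.1 Application: Logistic Model

**Corollary 1.** *In the setting of Proposition 1 there are constants $c_1,c,C$, depending only on $(\psi,R_0)$, with the following property. Let $n\ge CsL$ and $1\le u\le sL$. Fix $\kappa\ge R/\sqrt s$, $\delta\le1/(\kappa\Lambda)$, and $K$ with*
$$\tfrac12c_1\sqrt{n/L}\le K\delta\le c_1\sqrt{n/L}.$$
*With probability at least $1-4e^{-u}$, every iterate up to step $K$ has at most $Cs$ nonzero entries, and*
$$\|\theta_K-\theta^\star\|^2\le C\,\frac{s\log(ep/s)}n .$$
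*If also $\kappa\le2R/\sqrt s$, then on the same event, for all $0<b\le2\kappa$,*
$$\|\theta_K-\theta^\star\|^2\le C\,\frac{s+u}n+C\,\frac Ln\left(s_b+s\,e^{-cb\sqrt{n/L}}\right).\tag{3.1}$$
*For such $\kappa$ the following also hold.*

- *If $\beta^\star_{\min}\ge C\log(eL)\sqrt{L/n}$, then $\|\theta_K-\theta^\star\|^2\le C(s+u)/n$.*
- *If $\beta^\star_{\min}\ge C\big(\sqrt{(s+u)/n}+\log(es)\sqrt{L/n}\big)$, then thresholding as in Theorem 1(d) recovers $\mathrm{sign}(\beta^\star)$.*

The rate $s\log(ep/s)/n$ is the minimax rate for sparse generalized linear models (Abramovich and Grinshtein, 2016). The rate $s/n$ is that of maximum likelihood with known support. Inequality (3.1) interpolates between the two, and quantifies the bias reduction observed in the experiments of Huang and Yao.

### 3.2 A Lower Bound without Hessian Continuity

The penalized estimator needs no analogue of Assumption 2. GLBI does need one, however it is stopped.

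**Theorem 2.** *Let $D\ge50$ be an integer dividing $s$. There are a dimension $p$, an $s$-sparse $\theta^\star$ without intercept, and a smooth loss with $\frac12I\preceq\nabla^2\ell\preceq\frac32I$ on all of $\mathbb R^p$, such that $\epsilon=\|\nabla\ell(\theta^\star)\|_\infty>0$ and*
$$\inf_{k\ge0}\|\theta_k-\theta^\star\|\ge\epsilon\sqrt{sD}/150$$
*whenever $\kappa\ge1/\sqrt s$ and $\kappa\delta\le1$. Assumption 1 holds with $R=1$, and $\log(eN)\asymp D$ when $\tau\asymp1/\epsilon$.*

The logarithm in Theorem 1(a) is therefore sharp. For $D=s$, every iterate has error at least of order $s\epsilon$, while $\ell_1$ penalization achieves $O(\sqrt s\,\epsilon)$.

## References

- Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. *IEEE Trans. Inform. Theory* 62.
- Beck, A. and Teboulle, M. (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.* 31.
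- Burger, M., Resmerita, E. and He, L. (2007). Error estimation for Bregman iterations and inverse scale space methods in image restoration. *Computing* 81.
- Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning. *Ann. Statist.* 46.
- Fan, J., Yang, Z. and Yu, M. (2023). Understanding implicit regularization in over-parameterized single index model. *J. Amer. Statist. Assoc.* 118.
- Huang, C. and Yao, Y. (2018). A unified dynamic approach to sparse model selection. *AISTATS*. arXiv:1810.03608.
- Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45.
- Molinari, C., Massias, M., Rosasco, L. and Villa, S. (2022). Iterative regularization for low complexity regularizers. arXiv:2202.00420.
- Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.
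- Osher, S., Ruan, F., Xiong, J., Yao, Y. and Yin, W. (2016). Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.* 41.
- Paik, S., Zhou, K., Telgarsky, M. and Tibshirani, R. J. (2025). Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
- Vaškevičius, T., Kanade, V. and Rebeschini, P. (2019). Implicit regularization for optimal sparse recovery. *NeurIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yin, W. (2010). Analysis and generalizations of the linearized Bregman method. *SIAM J. Imaging Sci.* 3.
- Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36.
- Zhao, P., Yang, Y. and He, Q.-C. (2022). High-dimensional linear regression via implicit regularization. *Biometrika* 109.
- Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.

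---

# Supplementary Material

## A Properties of GLBI in a Sparse Subspace

Replace $\theta,\ell,\kappa,\delta$ by $\theta/R$, $\ell(R\,\cdot)/(\lambda R^2)$, $\kappa/R$, $\lambda R\delta$. This leaves $z_k$ unchanged, so in Appendices A and B we assume $\lambda=R=1$. Then
$$\Lambda\ge1,\qquad\delta\le1/\kappa\le\sqrt s,\qquad\tau=N\sqrt s .$$
For admissible $U$, the set $\Omega_U$ is convex and contains $0$ and $\theta^\star$. RSC gives $\ell^0(\theta)\ge\|\theta-\theta^\star\|^2/2$ on it. Hence $\|\theta^\star\|\le1$, and $\|\theta-\theta^\star\|\le\sqrt2$ on $\Omega_U$.

Append the coordinate $\alpha_k/\kappa$ to $z_k$, and let $J(\theta)=\|\beta\|_1+\|\theta\|^2/(2\kappa)$. Then (1.1) reads
$$z_{k+1}=z_k-\delta\nabla\ell(\theta_k),\qquad z_k\in\partial J(\theta_k).$$
Strong convexity of $J$ gives
$$\langle z-z',\theta-\theta'\rangle\ge\|\theta-\theta'\|^2/\kappa\qquad\big(z\in\partial J(\theta),\ z'\in\partial J(\theta')\big).\tag{A.1}$$

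Write
$$\Delta_k=\theta_k-\theta^\star,\quad d_k=\|\Delta_k\|,\quad E_k=\ell(\theta_k)-\ell(\theta^\star),\quad\gamma_k=\|g_{S_\alpha\cup\mathrm{supp}(\theta_k)}\|,$$
and define the potential
$$\Psi_k=J(\theta^\star)-J(\theta_k)-\langle z_k,\theta^\star-\theta_k\rangle\ge0 .$$

The three lemmas of this appendix assume that
$$U\text{ is admissible},\qquad\|g_U\|\le1/5,\qquad\theta_0,\dots,\theta_l\in\mathbb R^U.\tag{A.2}$$
We put $\hat\gamma=\max_{k\le l}\gamma_k\le\|g_U\|$. Constants in this appendix are absolute.

**Lemma 1 (Descent).** *The iterates $\theta_0,\dots,\theta_l$ lie in $\Omega_U$, and $E_0\ge\dots\ge E_l$. For $k<l$,*
$$\delta E_{k+1}\le\Psi_k-\Psi_{k+1}.\tag{A.3}$$
*For $k\le l$ and $b\in(0,\infty]$,*
$$d_k^2\le\max(16\gamma_k^2,\,4E_k),\tag{A.4}$$
$$\Psi_k\le2\sum_{j\in S:\,|\beta^\star_j|<b}\min(|\beta^\star_j|,|\Delta_{k,j}|)+\Big(\frac2b+\frac1{2\kappa}\Big)d_k^2 .\tag{A.5}$$

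*Proof.* If $\theta\in\Omega_U$ and $\ell(\theta)\le\ell(0)$, then
$$\ell^0(\theta)\le\ell^0(0)-\langle g,\theta\rangle\le\tfrac12+\tfrac15(1+\sqrt2)<1 .$$
Suppose inductively that $\theta_k$ is such a point, and let $v=\theta_{k+1}-\theta_k$. By (A.1),
$$\langle\nabla\ell(\theta_k),v\rangle\le-\|v\|^2/(\kappa\delta)\le-\Lambda\|v\|^2 .$$
Let $a$ be the largest number in $[0,1]$ with $\theta_k+av\in\Omega_U$. Taylor's formula gives $\ell(\theta_k+av)\le\ell(\theta_k)$. Therefore $\ell^0(\theta_k+av)<1$, which forces $a=1$. This proves the first two claims.

Next,
$$
\begin{aligned}
\Psi_k-\Psi_{k+1}&=J(\theta_{k+1})-J(\theta_k)-\langle z_k,v\rangle+\delta\langle\nabla\ell(\theta_k),\Delta_{k+1}\rangle\\
&\ge\delta\Big(\tfrac\Lambda2\|v\|^2+\langle\nabla\ell(\theta_k),v\rangle\Big)+\delta\langle\nabla\ell(\theta_k),\Delta_k\rangle\\
&\ge\delta(E_{k+1}-E_k)+\delta E_k ,
\end{aligned}
$$
which is (A.3). Inequality (A.4) follows from $E_k\ge d_k^2/2-\gamma_kd_k$.

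Finally, with $\rho_k=z_k-\theta_k/\kappa$,
$$\Psi_k=\sum_{j\in S}\big(|\beta^\star_j|-\rho_{k,j}\beta^\star_j\big)+\frac{d_k^2}{2\kappa}.$$
The $j$th summand is at most $2|\beta^\star_j|$. It vanishes unless $\mathrm{sign}(\beta_{k,j})\ne\mathrm{sign}(\beta^\star_j)$, and in that case $|\beta^\star_j|\le|\Delta_{k,j}|$. So it is also at most $2|\Delta_{k,j}|$ and at most $2\Delta_{k,j}^2/|\beta^\star_j|$. This gives (A.5). ∎

**Lemma 2 (Time-weighted energy inequality).** *Let $q_k=d_k\mathbf 1\{d_k>4\hat\gamma\}$, so that $d_k\le4\hat\gamma+q_k$. Then*
$$q_k\le\frac{C\sqrt s}{t_k+\sqrt s}\quad(k\le l),\qquad\delta\sum_{k\le l}(t_k+\sqrt s)\,q_k^2\le Cs .$$

*Proof.* Take any $l'\le l$ with $q_{l'}>0$. By (A.4), $E_{l'}>4\hat\gamma^2$. Since $E_k$ is nonincreasing, (A.4) gives $d_k^2\le4E_k$ for all $k\le l'$. Multiply (A.3) by $t_{k+1}$ and sum by parts:
$$Y:=\delta\sum_{k\le l'}t_kE_k\le\delta\sum_{k<l'}\Psi_k .$$
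Bound $\Psi_k$ by (A.5) with the moving threshold $b=16/t_k$. There are three contributions.

- A coordinate $j$ appears in the sum in (A.5) only while $t_k<16/|\beta^\star_j|$. These sums contribute at most $2\sum_{j\in S}(16+\delta|\beta^\star_j|)\le34s$.
- The terms $2d_k^2/b\le t_kE_k/2$ contribute at most $Y/2$.
- The term $d_k^2/(2\kappa)$ is at most $t_kE_k/4$ if $t_k\ge8\sqrt s$, and at most $\sqrt s$ otherwise. These terms contribute at most $Y/4+9s$.

Hence $Y\le172s$. On the other hand,
$$Y\ge\frac\delta4\sum_{k\le l'}t_kd_k^2,\qquad Y\ge\frac{t_{l'}^2E_{l'}}2\ge\frac{t_{l'}^2d_{l'}^2}8 .$$
Using $d_k\le\sqrt2$ for the indices with $t_k<\sqrt s$, we obtain both claims. ∎

**Lemma 3 (Decay of the bias).** *Suppose $l=K$. Let $\bar\gamma=\max_{k\in I_0}\gamma_k$ and $b'=\min(b,\kappa)$. Then*
$$d_K\le4\bar\gamma+\frac{128\sqrt{s_b}}\tau+C\Big(\hat\gamma+\frac{\sqrt s}\tau\Big)e^{-\tau b'/240}.$$

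*Proof.* Let $k_0=\lfloor K/2\rfloor$ and $i_0=\lfloor\tau b'/164\rfloor$. For $k\ge k_0$ we have $t_k+\sqrt s\ge\tau/2$, so Lemma 2 gives $d_k\le4\hat\gamma+C\sqrt s/\tau$. This settles the case $i_0=0$.

For $i_0\ge1$, since $2^{-i_0}\le2e^{-\tau b'/240}$, it suffices to prove
$$d_K\le x:=\max\big(4\bar\gamma,\ 128\sqrt{s_b}/\tau,\ 2^{-i_0}d_{k_0}\big).$$
Let $k_0\le k<k'\le K$. By (A.3) and monotonicity, $(t_{k'}-t_k)E_{k'}\le\Psi_k$. With (A.4) and (A.5), this yields
$$d_{k'}^2\le\max\Big(x^2,\ \frac{8\sqrt{s_b}\,d_k+10d_k^2/b'}{t_{k'}-t_k}\Big).$$
Consequently, if $d_k\le2^{i+1}x$ with $i\ge0$, then $d_{k'}\le2^ix$ whenever $t_{k'}-t_k\ge2^{-i}\tau/8+40/b'$. Rounding this time up to a multiple of $\delta$ adds at most $\delta\le1/b'$.

Start at $k_0$ and apply this for $i=i_0-1,\dots,0$. The total time used is at most $\tau/4+41i_0/b'\le\tau/2\le\tau-t_{k_0}$. Hence $d_K\le x$. ∎

## B Path Consistency of GLBI

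We work under the hypotheses of Theorem 1. The loss $\ell^0$ satisfies them with $g=0$, so every result applies to the noiseless dynamics too. Write $d^0_k=\|\theta^0_k-\theta^\star\|$.

### B.1 Confinement

The constant $C_0$ is fixed in the next proof. We then set $c_0=\min\{1/(60\Lambda),\,1/(10\sqrt{2C_0})\}$. Since $\log(eN)\le N$, every admissible $V$ satisfies
$$\|g_V\|\le2\epsilon\sqrt{|V|}\le\frac{2c_0\sqrt{2C_0\log(eN)}}N\le\frac1{5\sqrt N}.\tag{B.1}$$

**Lemma 4.** *Let $U_l=S_\alpha\cup\{j:\max_{k\le l}|z_{k,j}|>1/2\}$. Then $|U_K|\le m/2$.*

*Proof.* We have $|U_0|=s\le m/2$. Suppose $|U_l|\le m/2<|U_{l+1}|$ for some $l<K$. Choose $V$ with $U_l\subseteq V\subseteq U_{l+1}$ and $m/2<|V|\le m$. Then (A.2) holds for $V$, and for $k\le l$,
$$\|\nabla_V\ell(\theta_k)\|\le\|g_V\|+\Lambda d_k\le5\Lambda\|g_V\|+\Lambda q_k .$$
Also $\delta\sum_{k<K}(t_k+\sqrt s)^{-1}\le1+\log(1+N)\le2\log(eN)$. Lemma 2 and Cauchy–Schwarz therefore give
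$$\delta\sum_{k\le l}q_k\le C_*\sqrt{s\log(eN)}$$
with an absolute constant $C_*\ge1$.

Every $j\in V\setminus S_\alpha$ satisfies $\delta\sum_{k\le l}|\nabla_j\ell(\theta_k)|>1/2$. Since $|V|>2s$, the triangle inequality and (B.1) give
$$\frac{\sqrt{|V|}}3\le\frac{\sqrt{|V|-s}}2\le\delta\sum_{k\le l}\|\nabla_V\ell(\theta_k)\|\le10\Lambda c_0\sqrt{|V|}+C_*\Lambda\sqrt{s\log(eN)} .$$
Thus $|V|\le36C_*^2\Lambda^2s\log(eN)$. With $C_0=72C_*^2\Lambda^2$, this contradicts $|V|>m/2$. ∎

From now on, $U$ is the union of $U_K$ and its noiseless counterpart. It is admissible and contains every $T_i$. Both paths satisfy (A.2) for this $U$ with $l=K$. **In the rest of this appendix, all vectors are restricted to $U$.** Since $J$ is separable, (A.1) remains valid.

### B.2 Two Comparisons in the Dual Variable

Assume RHC, and let $H=\nabla^2_{U,U}\ell(\theta^\star)$. Define $\|y\|_*^2=\langle y,H^{-1}y\rangle$, so that $\|y\|/\sqrt\Lambda\le\|y\|_*\le\|y\|$. We use four facts.

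First, expanding the square and using $\kappa\delta\Lambda\le1$,
$$\langle y,h\rangle\ge\|h\|^2/\kappa\quad\Longrightarrow\quad\|y-\delta Hh\|_*^2+\frac\delta\kappa\|h\|^2\le\|y\|_*^2 .\tag{B.2}$$

Second, integrating the Hessian along a segment gives, for $\theta,\theta'\in\Omega_U$,
$$\|\nabla\ell(\theta)-\nabla\ell(\theta')-H(\theta-\theta')\|\le M\big(\|\theta-\theta^\star\|+\|\theta'-\theta^\star\|+N^{-1/2}\big)\|\theta-\theta'\| .\tag{B.3}$$

Third, let $a_k=d_k+d_k^0+N^{-1/2}$. Lemma 2 gives $\delta\sum_kq_k^2\le C\sqrt s$ for each path, and (B.1) gives $\tau\hat\gamma^2\le\tau/N=\sqrt s$. Hence
$$\delta\sum_{k<K}a_k^2\le C\sqrt s .\tag{B.4}$$

Fourth, let $W=\{j\in U:\tau|g_j|>\eta/2\}$. Then $\sqrt{|W|}\le2\tau\|g_W\|/\eta$, and so $\epsilon\sqrt{|W|}\le\|g_W\|/2$. By (2.1),
$$\|g_W\|\le2\nu,\qquad\sqrt{|W|}\le4\tau\nu/\eta .\tag{B.5}$$

We first compare the path with a moving subgradient at $\theta^\star$.

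**Lemma 5 (Sparsity).** *For all $k\le K$ and all $i$, we have $|\mathrm{supp}(\theta_k)|\le Cs$ and $|T_i|\le Cs$.*

*Proof.* Take $\eta=1/2$. This is allowed because $c_0\le1/8$, and it gives the largest sets $T_i$. Let $z^\star=\mathrm{sign}(\beta^\star)+\theta^\star/\kappa$, where the sign vector is zero off $S$. Then $\|z^\star\|\le2\sqrt s$. With $P=S_\alpha\cup W$, put
$$y_k=z_k-\big(z^\star-t_kg_{U\setminus P}\big).$$
The vector in parentheses lies in $\partial J(\theta^\star)$, because it agrees with $z^\star$ on $S_\alpha$ and its other entries have modulus at most $1/4$. So $\langle y_k,\Delta_k\rangle\ge d_k^2/\kappa$ by (A.1). By (B.3),
$$y_{k+1}=y_k-\delta H\Delta_k-\delta r_k-\delta g_P,\qquad\|r_k\|\le Ma_k^2 .$$
Moreover $\|g_P\|\le4\epsilon\sqrt s$ by (2.1) and (B.5). Now (B.2) and (B.4) yield
$$\|y_k\|_*\le\|z^\star\|+M\delta\sum_{i<K}a_i^2+\tau\|g_P\|\le C\sqrt s .$$
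Each $j\in\mathrm{supp}(\theta_k)\setminus S_\alpha$ has $|y_{k,j}|\ge3/4$. This proves the first claim.

For the noiseless dynamics, the same bound gives $\|z^0_k\|\le C\sqrt s$. For $k\ge1$, Lemma 2 gives $\|z^0_{k+1}-z^0_k\|\le\delta\Lambda d^0_k\le C\sqrt s/k$. Since $\sum_{k\in I_i}1/k\le1$, the vector with entries $\max_{k\in I_i}|z^0_{k,j}|$ has norm at most $C\sqrt s$. Its entries on $T_i\setminus S_\alpha$ exceed $1/2$, which proves the second claim. ∎

We next compare the path with the noiseless dynamics.

**Lemma 6 (Tracking).** *Inequality (2.2) holds, and $\max_{k\in I_0}\gamma_k\le CG\sigma$.*

*Proof.* Let $w_0=0$, and let $w_k=t_kg_{T_i\cup W}$ for $k\in I_i$. Put
$$h_k=\theta_k-\theta_k^0,\qquad y_k=z_k-\big(z^0_k-t_kg+w_k\big).$$
For $k\in I_i$, the vector in parentheses differs from $z^0_k$ only at coordinates $j\notin T_i\cup W$. At those coordinates $\theta^0_{k,j}=0$, and the new entry has modulus at most $1-\eta/2$. The vector therefore lies in $\partial J(\theta^0_k)$. By (A.1), $\langle y_k,h_k\rangle\ge\|h_k\|^2/\kappa$. This also holds at $k=0$, where $y_0=h_0=0$.

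Since $\nabla\ell^0=\nabla\ell-g$, (B.3) gives
$$y_{k+1}=y_k-\delta Hh_k-\delta r_k-(w_{k+1}-w_k),\qquad\|r_k\|\le Ma_k\|h_k\| .$$
By Cauchy–Schwarz and (B.2),
$$\|y_k-\delta Hh_k\|_*+\delta Ma_k\|h_k\|\le\sqrt{1+\kappa\delta M^2a_k^2}\;\|y_k\|_* .$$
By (B.4), the product of these factors over $k<K$ is at most $\exp(CM^2\kappa\sqrt s)=G$. Hence
$$\max_{k\le K}\|y_k\|_*\le G\sum_{k<K}\|w_{k+1}-w_k\| .$$
The sequence $t_k\mathbf 1\{k\in I_i\}$ has total variation at most $2^{1-i}\tau$. With (B.5), the last sum is at most
$$2\tau\sum_i2^{-i}\big(\|g_{T_i}\|+2\nu\big)\le8\tau\sigma .$$

For $k\in I_i$, let $F_k=\mathrm{supp}(\theta_k)\setminus T_i$. Every $j\in F_k\setminus W$ has $|z_{k,j}|>1$, and so $|y_{k,j}|>\eta/2$. Therefore
$$\sqrt{|F_k|}\le2\|y_k\|/\eta+\sqrt{|W|}\le CG\tau\sigma/\eta,$$
which is (2.2). For $k\in I_0$, (2.1) and $\tau\epsilon\le\eta/4$ give
$$\gamma_k\le\|g_{T_0}\|+\epsilon\sqrt{|F_k|}+\nu\le CG\sigma .\qquad∎$$

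### B.3 Proof of Theorem 1

(a) Lemma 4 bounds the number of selected variables. By (B.1), $\bar\gamma\le\hat\gamma\le2\epsilon\sqrt m$. Lemma 3 then gives the error bound.

(b) Lemma 5 gives the sparsity. With (2.1), it also gives $\bar\gamma\le\hat\gamma\le C\epsilon\sqrt s$. Apply Lemma 3, and note that $B(b)\le2\sqrt s/\tau$ and $\epsilon\le1/\tau$.

(c) Lemmas 4 and 5 give the claims about $T_i$, and Lemma 6 gives (2.2). For (2.3), apply Lemma 3 with $\bar\gamma\le CG\sigma$ and $\hat\gamma\le C\sqrt s/\tau$.

(d) Take $b=\beta^\star_{\min}$, so that $s_b=0$. If $C'\ge120$, then $B(b)\le1/\tau$. If also $C'>4C$, then (b) and (c) give $d_K<\beta^\star_{\min}/4$. So the entries of $\beta_K$ on $S$ have the correct signs and modulus above $3\beta^\star_{\min}/4$, while the other entries have modulus below $\beta^\star_{\min}/4$. Under the last hypothesis of (d), those other entries vanish by (2.2). ∎

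## C Proofs of Proposition 1 and Corollary 1 on Logistic Regression

We use the following standard facts (Vershynin, 2018, Chapters 2 and 4).

- An average of $n$ i.i.d. variables with bounded $\psi_1$ norm deviates from its mean by more than $a\le1$ with probability at most $2e^{-cna^2}$.
- A ball or sphere of radius $r$ in $\mathbb R^d$ has an $a$-net with at most $(1+2r/a)^d$ points.
- The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net of the unit sphere.
- If all unit projections of a random vector $\zeta\in\mathbb R^d$ have bounded $\psi_2$ norm, then $\mathbb P(\|\zeta\|^2>C(d+y))\le e^{-y}$ for $y\geq 0$.

*Proof of Proposition 1.* Let $\varphi(t)=e^t/(1+e^t)^2$. This function takes values in $(0,1]$, is 1-Lipschitz, and decreases in $|t|$. We have
$$\nabla^2\ell(\theta)=\frac1n\sum_i\varphi(\langle x^{(i)},\theta\rangle)\,x^{(i)}x^{(i)T}.$$
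Let $\bar H(\theta)$ be its expectation.

*Step 1: the population Hessian.* Sub-Gaussian moment bounds give $\bar H(\theta)\preceq(\Lambda/2)I$ and $\|\bar H(\theta)-\bar H(\theta')\|\le C\|\theta-\theta'\|$, with $\Lambda$ and $C$ depending only on $\psi$. For $\|\theta\|\le r$, unit $v$ and $A>0$,
$$v^T\bar H(\theta)v\ge\varphi(A)\Big(\psi^{-2}-\sqrt{\mathbb E\langle x,v\rangle^4\;\mathbb P(|\langle x,\theta\rangle|>A)}\Big).$$
For $A=A(\psi,r)$ large, this is at least some $2\lambda_r>0$. Define
$$\lambda'=\lambda_{R_0+1},\qquad r=R_0+1+2\Lambda R_0^2/\lambda',\qquad\lambda=\min(\lambda',\lambda_r),\qquad R=R_0\sqrt{\Lambda/\lambda}.$$

*Step 2: uniform concentration.* Let $Q=\sqrt{n/(sL)}\ge N$ and $a=Q^{-1/2}$, and put
$$Z=\max_{|U|\le m}\ \sup_{\theta\in\mathbb R^U,\ \|\theta\|\le r}\big\|\nabla^2_{U,U}\ell(\theta)-\bar H_{U,U}(\theta)\big\| .$$
For each $U$, let $v$ range over a $1/4$-net of the unit sphere of $\mathbb R^U$. Let $\theta'$ range over an $a^2$-net of the ball of radius $r$ in $\mathbb R^U$. Consider the functions
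$$\varphi(\langle x,\theta'\rangle)\langle x,v\rangle^2,\qquad\langle x,v\rangle^2,\qquad\langle x,v\rangle^2\mathbf 1\{\langle x,v\rangle^2>1/a\}.$$
Their $\psi_1$ norms are at most $\psi^2$. There are at most $e^{mL}$ sets $U$, so the logarithm of the number of functions is at most
$$Cm\big(L+\log(eQ)\big)\le CC_0\,n\log^2(eQ)/Q^2 .$$
Each empirical mean deviates by more than $a$ with probability at most $2e^{-cn/Q}$. If $C_1$, and hence $Q$, is large, then all deviations are at most $a$ on an event $\mathcal A$ of probability at least $1-e^{-n/Q^2}=1-e^{-sL}$. This event depends only on the design.

On $\mathcal A$, the sample second moment matrix of $x_U$ has norm at most $C$ whenever $|U|\le m$. If $\|\theta-\theta'\|\le a^2$, then
$$|\varphi(\langle x,\theta\rangle)-\varphi(\langle x,\theta'\rangle)|\,\langle x,v\rangle^2\le a^{-1}|\langle x,\theta-\theta'\rangle|+\langle x,v\rangle^2\mathbf 1\{\langle x,v\rangle^2>1/a\}.$$
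The first term has empirical mean at most $Ca$ by Cauchy–Schwarz. The second has empirical mean at most $a\,\mathbb E\langle x,v\rangle^4+a$. Since $\bar H$ is Lipschitz, we obtain $Z\le C_3a$ with $C_3=C_3(\psi)$. Enlarge $C_1$ so that $C_3a\le\lambda$.

*Step 3: RSC and RHC.* Work on $\mathcal A$, with $U$ admissible and $\theta\in\mathbb R^U$. The restricted Hessian lies between $\lambda I$ and $\Lambda I$ for $\|\theta\|\le r$, and is at least $\lambda'I$ for $\|\theta\|\le R_0+1$. Hence $\ell^0(0)\le\Lambda R_0^2/2=\lambda R^2/2$.

By convexity, $\ell^0(\theta)\ge\lambda'\|\theta-\theta^\star\|/2$ whenever $\|\theta-\theta^\star\|\ge1$. So $\Omega_U$ lies in the ball of radius $r$, and RSC follows. On that ball,
$$\|\nabla^2_{U,U}\ell(\theta)-\nabla^2_{U,U}\ell(\theta^\star)\|\le C\|\theta-\theta^\star\|+2C_3N^{-1/2},$$
which is RHC.

*Step 4: the noise.* We have $g=\frac1n\sum_i\xi_ix^{(i)}$ with $|\xi_i|\le1$ and $\mathbb E[\xi_i\mid x^{(i)}]=0$. The unit projections of $\sqrt n\,g$ therefore have bounded $\psi_2$ norm. For each fixed $U$,
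$$\mathbb P\big(n\|g_U\|^2>C_2(|U|+y)\big)\le e^{-y}.$$
For $|U|=j\ge1$, take $y=j\log(ep/j)+j+u$. The failure probabilities over all $U$ sum to at most $e^{-u}$. Since $j\log(ep/j)\le jL+s$, outside this event every $U$ satisfies
$$n\|g_U\|^2\le C_2\big(3L|U|+s+u\big).$$
This is (2.1), and $\nu\le\epsilon\sqrt s$ because $u\le sL$. ∎

*Proof of Corollary 1.* Take $\lambda,\Lambda,R,M$ from Proposition 1, and then $c_0,C_0$ from Theorem 1. Choose $c_1$ so small that $N\le\sqrt{n/(sL)}$ and $\tau\epsilon\le c_0$. For $n\ge CsL$ with $C$ large, we have $N\ge1$, and Proposition 1 applies. Take $\eta=1/2$. The first claims follow from Theorem 1(b).

Now condition on a design in $\mathcal A$. The sets $T_i$ are then fixed. By Theorem 1(c) applied to $\ell^0$, they are admissible and have size at most $Cs$. For unit $v\in\mathbb R^{T_i}$, Hoeffding's inequality shows that $\sqrt n\langle g,v\rangle$ is conditionally sub-Gaussian, with variance proxy $\frac1n\sum_j\langle x^{(j)},v\rangle^2\le C$. So
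$$n\|g_{T_i}\|^2\le C(s+u+i)$$
except with conditional probability $e^{-u-i}$. Summing over $i$ gives $\sigma\le C\sqrt{(s+u)/n}$, except with conditional probability $2e^{-u}$. The total failure probability is at most $4e^{-u}$.

If $\kappa\le2R/\sqrt s$, then $G\le C$, and (2.3) gives (3.1). Finally, $\beta^\star_{\min}\le R/\sqrt{|S|}\le2\kappa$. The last two claims follow from (3.1) with $b=\beta^\star_{\min}$ and from Theorem 1(d). ∎

## D Proof of Theorem 2

The signals will occupy $D$ different scales, and each scale will push the null coordinates in the same direction.

Let $h=s/D$, $m'=\lfloor sD/2500\rfloor\ge1$ and $p=s+m'$. Split the first $s$ coordinates into $D$ groups of size $h$. On group $j$, set the entries of $\theta^\star$ to $2^{-j}/\sqrt h$. The remaining $m'$ entries are zero. Let $v$ be the unit vector with entries $1/\sqrt{m'}$ on these null coordinates.

With $r=2^{-D}$ and $\mu=r/2$, write
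$$\Delta=\theta-\theta^\star,\qquad a=\langle v,\Delta\rangle,\qquad\varrho=\sqrt{\|\Delta\|^2+\mu^2},$$
and define
$$\ell(\theta)=\tfrac12\|\Delta\|^2-\tfrac16a(\varrho-\mu)-ra .$$
Its gradient is
$$\nabla\ell(\theta)=\Big(1-\frac a{6\varrho}\Big)\Delta-\Big(\frac{\varrho-\mu}6+r\Big)v .\tag{D.1}$$
The Hessian of $a\varrho$ equals
$$\frac{v\Delta^T+\Delta v^T}\varrho+\frac a\varrho\Big(I-\frac{\Delta\Delta^T}{\varrho^2}\Big),$$
which has norm at most 3. Hence $\frac12I\preceq\nabla^2\ell\preceq\frac32I$. Since $\ell^0(0)<1/6$, Assumption 1 holds with $R=1$. Also $\epsilon=r/\sqrt{m'}$, so $N\asymp2^D\sqrt D$ when $\tau\asymp1/\epsilon$.

By symmetry, the null part of $\theta_k$ is $a_kv$ for a scalar $a_k$. Note that $\delta\le1/\kappa\le\sqrt s$.

*The signals enter slowly.* While group $j$ is zero, (D.1) bounds each of its gradient entries by $\frac76\,2^{-j}/\sqrt h$. So the group stays zero as long as $t_k\le2^{j-1}\sqrt h$. During that time $\|\Delta_k\|\ge2^{-j}$ and $\varrho_k-\mu\ge2^{-j-1}$. In particular, with $T=2^{D-2}\sqrt h$,
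$$\|\Delta_k\|\ge r\quad\text{whenever }t_k\le2T .\tag{D.2}$$

*All null coordinates enter.* For $t\le T$, let $f(t)=2^{-j-1}$, where $j\ge1$ is the least integer with $t\le2^{j-1}\sqrt h$. Then $f$ is nonincreasing, and
$$\int_0^Tf(t)\,dt=D\sqrt h/8=\sqrt{sD}/8 .$$
While $a_k=0$ and $t_k\le T$, each null entry of $z_k$ grows by at least $\delta f(t_k)/(6\sqrt{m'})$ per step. Since $\sqrt{sD}/(48\sqrt{m'})>1$, there is an index $k_0$ with $a_{k_0}>0$ and $t_{k_0}\le T+\delta\le T+\sqrt s$.

*They then fit the noise.* If $a_k>0$, then (1.1) and (D.1) give
$$a_{k+1}\ge(1-\kappa\delta)a_k+\kappa\delta r>0 .$$
Hence $a_k\ge r\big(1-e^{-\kappa(t_k-t_{k_0})}\big)$ for $k\ge k_0$. If $t_k>2T$, then $t_k-t_{k_0}\ge T-\sqrt s\ge\sqrt s\ge1/\kappa$, and so $\|\Delta_k\|\ge a_k\ge r/2$.

Together with (D.2) and $m'\ge sD/5000$, this gives, for every $k$,
$$\|\theta_k-\theta^\star\|\ge\frac r2=\frac{\epsilon\sqrt{m'}}2\ge\frac{\epsilon\sqrt{sD}}{150}.\qquad∎$$
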